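# THE LARGEST ERROR IN SIGNAL RECOVERY AT THE CRITICAL SMOOTHNESS FOR MOTION BLUR

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Hall's (1990) model of motion blur, the optimal rate at a single pixel stops improving once the image has about four derivatives. We ask for the largest error over a whole field of view. Assuming Gaussian noise, known model parameters, a sufficiently fine grid and a field of at most polynomial size, we find the minimax expected largest error, with its exact constant, at and near the critical smoothness. The constant solves a variational problem of the kind that governs the generalized random energy model, and has phase transitions in both field size and smoothness. The best Fourier-domain restoration misses the optimum by the factor $2^{5/3}/3$. We also find exact constants away from the critical smoothness, except for very smooth images in small fields. There we find only the rate, which is the same as at a single pixel.

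## 1. Introduction and results.

**1.1. Introduction and summary.** Hall (1990) studied the restoration of a noisy, motion-blurred image whose Fourier transform decays like $|\omega|^{-a}$. If $\xi$ denotes the effective noise variance, the optimal root mean square error at one pixel has order

$$
\xi^{(a-1)/(2a+1)}\quad(1<a<4),\qquad \xi^{1/3}|\log\xi|^{2/3}\quad(a=4),\qquad \xi^{1/3}\quad(a>4). \tag{1.1}
$$

(The first exponent is the one obtained in his proofs; his definition of $s(\xi)$ contains a misprint.)

How large is the worst error in the restored picture? The answer depends on how errors at different pixels are related, and here the value $a=4$ has a second meaning. For $a<4$ the error comes from one band of high frequencies. For $a>4$ it comes from the first few zeros of the transfer function. At $a=4$ all octaves up to a cutoff contribute comparably, and the noise in the restoration behaves like a branching random walk whose branching rate depends on the field of view.

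We solve the resulting minimax problem to first order. The usual calculation of uniform risk, which counts resolution cells at a single scale, must be replaced by one with a constraint for every octave.

Models and methods are described in Sections 1.2 and 1.3, results in Section 1.4 and earlier work in Section 1.5. Section 2 contains the proofs.

**1.2. Image and degradation models.** We use Hall's model, with the blur length as the unit of distance. Pixels are the points of $n^{-1}\mathbf Z$, where $n$ is odd. Frequencies lie in $(-\pi n,\pi n)$, and frequency integrals are taken against $d\nu=d\omega/2\pi$. Hall's class $\mathscr C(a,A)$ consists of the real images

$$
t(x)=\int\phi(\omega)e^{-i\omega x}\,d\nu,\qquad |\phi(\omega)|\le g(\omega)\equiv A(1+|\omega|)^{-a}.
$$

At every pixel we observe

$$
X(x)=Ht(x)+N(x),\qquad Ht(x)\equiv n^{-1}\sum_{|k|<n/2}t(x+k/n),
$$

where the $N(x)$ are independent Normal $N(0,\eta^2)$. The transfer function of $H$ is

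$$
\chi(\omega)=\sin(\omega/2)/\{n\sin(\omega/2n)\}.
$$

The field of view $\mathscr W$ is the set of pixels in $[0,W)$, where $W$ is a positive integer, and $\|f\|\equiv\max_{\mathscr W}|f|$. Throughout, $A$ is fixed, the parameters $a,A,\eta$ are known, and

$$
\xi\equiv\eta^2/n\to0,\qquad n\ge\xi^{-1/3},\qquad \log W=O(|\log\xi|). \tag{1.2}
$$

The middle condition says that $n\eta\ge1$.

**1.3. Restoration methods.** For a bounded, real, even taper $c$ with $c/\chi\in L^2$, the Fourier-domain estimate is

$$
\hat t_c(x)\equiv n^{-1}\sum_yX(y)\int e^{i\omega(y-x)}\frac{c(\omega)}{\chi(\omega)}\,d\nu=\int c\phi e^{-i\omega x}\,d\nu+Z_c(x).
$$

The noise $Z_c$ extends to a stationary Gaussian process on $\mathbf R$ with spectral density $\xi c^2/\chi^2$. Tapers with disjoint supports give independent noises. Hall's partial Fourier inversion takes $c$ to be an indicator function.

Define

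$$
R\equiv\inf_{\tilde t}\sup_{t\in\mathscr C(a,A)}E\|\tilde t-t\|,
$$

the infimum being over all estimators. Define $R_L$ likewise for linear estimators $\sum_yk(x,y)X(y)$ with $k(x,\cdot)$ square summable, and $R_F$ for Fourier-domain estimators. Then $R\le R_L\le R_F$.

**1.4. Results.** For $w\ge0$ and real $\beta$, put $\Sigma(s)\equiv s+(9w-3+3s)_+$ and

$$
G(w,\beta)\equiv\max\Big\{\int_0^1m(s)^{1/3}e^{-\beta s}ds:\ m\ge0,\ \int_0^sm(u)e^{-\beta u}du\le\Sigma(s)\text{ for }0<s\le1\Big\}. \tag{1.3}
$$

We distinguish four cases. The first is our main concern, and includes $a=4$.

(i) $(a-4)|\log\xi|\to18\beta$ and $\log W/|\log\xi|\to w$. Put $r\equiv2/3$, $\ell\equiv|\log\xi|/9$ and

$$
\Omega\equiv(12A\xi/\pi^4)^{1/3}\,\ell\,G(w,\beta).
$$

(ii) $a\in(1,4)$ is fixed. Put $r\equiv2(a-1)/(2a+1)$, $\alpha\equiv(a-1)/(a+2)$, $\ell\equiv\log(W\xi^{-1/(2a+1)})$ and

$$
B\equiv\Gamma(1-2\alpha)/\{3\pi\alpha\,\Gamma(1-\alpha)^2\}.
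$$

(iii) $a>4$ is fixed and $W\xi^{1/3}\to\infty$. Put $r\equiv2/3$, $\alpha\equiv1/2$, $\ell\equiv\log(W\xi^{1/3})$ and

$$
B\equiv8\sum_{j\ge1}j(1+2\pi j)^{-a/2}.
$$

(iv) $a>4$ is fixed and $W=O(\xi^{-1/3})$.

In cases (ii) and (iii), put $\Omega\equiv B^{1-r/2}A^{1-r}(2\xi\ell/r)^{r/2}$. We begin with upper bounds.

**THEOREM 1.** *Assume* (1.2). *In cases* (i)–(iii),

$$
R\le\{\tfrac12+o(1)\}\Omega,\qquad R_F\le\{r^r(1-r)^{1-r}+o(1)\}\Omega .
$$

*In case* (iv), $R_F=O(\xi^{1/3})$.

None of these bounds can be improved.

**THEOREM 2.** *Assume* (1.2). *In cases* (i)–(iii),

$$
R\ge\{\tfrac12-o(1)\}\Omega,\qquad R_L\ge\{r^r(1-r)^{1-r}-o(1)\}\Omega .
$$

*In case* (iv), $\liminf\xi^{-1/3}R>0$.

**REMARKS.** (a) At $a=4$ the theorems give $R\sim\frac1{18}(12A/\pi^4)^{1/3}G(w,0)\,\xi^{1/3}|\log\xi|$, where

$$
G(w,0)=\begin{cases}1+3(4^{1/3}-1)w&\text{if }0\le w\le\frac13,\\ (1+9w)^{1/3}&\text{if }w\ge\frac13.\end{cases} \tag{1.4}
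$$

The constant is linear in $w$ up to $w=1/3$, where it has a corner.

(b) Problem (1.3) may be understood as follows. Near frequency $\xi^{-s/9}$, the filter damps an interval of width about $\xi^{(1-s)/3}$ around each zero of $\chi$. The noise from that octave varies on the scale $\xi^{s/9}$, and nearly repeats itself for $\xi^{-(1-s)/3}$ blur lengths. It therefore takes about $e^{\ell\Sigma(s)}$ independent values in the field of view. A feature at an unknown position can hide only if, for every $s$, its energy in the octaves up to $s$ is covered by this entropy. The quantity $\Omega$ is the height of the tallest such feature.

Counting cells at the finest scale alone retains only the constraint at $s=1$. When $a=4$ this gives $(1+9w)^{1/3}$, which is strictly too large for $0<w<1/3$.

(c) For a bounded field of view,

$$
G(0,\beta)=\begin{cases}\{(1-e^{-\beta})/\beta\}^{2/3}&\text{if }\beta<0,\\ 3(1-e^{-2\beta/3})/(2\beta)&\text{if }\beta>0.\end{cases} \tag{1.5}
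$$

For $\beta<0$ only the last constraint in (1.3) is active, while for $\beta>0$ all are. The second derivative jumps from $1/6$ to $4/27$ at $\beta=0$. Thus $a=4$ remains a sharp transition even when smoothness is measured on the scale $1/|\log\xi|$.

(d) In cases (i)–(iii), $R_F/R\to2r^r(1-r)^{1-r}$. This limit is $2^{5/3}/3\approx1.058$ in cases (i) and (iii). In case (ii) it equals 1 only for $a=5/2$.

(e) Compared with (1.1), the worst pixel costs a factor of order $|\log\xi|^{r/2}$ for $a<4$, and $|\log\xi|^{1/3}$ for $a=4$. In case (iv) it costs only a bounded factor. We do not determine the constant in that case.

**1.5. Related literature.** Exact constants under uniform loss go back to Korostelev (1993) and Donoho (1994). For Hölder classes, linear methods derived from optimal recovery are asymptotically minimax, and our tapers come from the same construction. For Sobolev classes, Tsybakov (1998) found sharp adaptive constants and bounded the loss of efficiency under adaptation. Cases (ii) and (iii) are close in spirit to that work. In all these problems the relevant errors lie at essentially one scale. We know of no earlier exact minimax constant of the form (1.3).

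Uniform rates in deconvolution were obtained by Lounici and Nickl (2011). Transfer functions with zeros are treated by Johnstone and Raimondo (2004), Belomestny and Goldenshluger (2021) and Goldenshluger and Kim (2021). These three papers concern rates under pointwise or integrated squared error.

Nested entropy constraints determine the ground state of Derrida's (1985) generalized random energy model; see Bovier and Kurkova (2004). Our lower bound involves a detection problem resembling the tree problem of Arias-Castro, Candès, Helgason and Zeitouni (2008). Its proof uses a truncated second moment, as in Berestycki (2017). The pairwise comparisons in our nonlinear estimator follow an idea of Lepski (1990).

## 2. Proofs.

The symbol $C$ denotes a generic constant, which may depend on fixed parameters. All estimates are uniform in $t\in\mathscr C(a,A)$.

Let $J,L\ge1$ be powers of two. A *$(J,L)$-cell* is a set of points $p+u$, where $p$ runs over the integers in a half-open dyadic interval of length $L$, and $u$ over a half-open dyadic subinterval of $[0,1)$ of length $1/J$. These cells partition $\mathbf R$, and $J\lceil W/L\rceil$ of them meet $[0,W)$.

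Write $d(\omega)$ for the distance from $\omega$ to $2\pi\mathbf Z$. A set of frequencies has *type $(J,L)$* if $|\omega|\le4\pi J$ and $d(\omega)\le\pi/L$ on it.

**LEMMA 1.** (a) *Let $Y$ be a centred stationary Gaussian process with variance $\sigma^2$ and spectrum of type $(J,L)$. If $U$ is a union of $M$ $(J,L)$-cells, then*

$$
P\Big[\sup_U|Y|>\sigma\{C+(2\log M)^{1/2}+v\}\Big]\le e^{-v^2/2},\qquad v\ge0 .
$$

(b) *Let $f(x)=\int\psi e^{-i\omega x}d\nu$, where $\psi$ vanishes outside a set of type $(J,L)$ and $|\psi|\le\rho L/J$. Then $\sum_{\rm cells}\sup_{\rm cell}|f|^2\le C\rho^2$.*

PROOF. (a) Within a cell,

$$
E\{Y(p+u)-Y(p'+u')\}^2\le C\sigma^2(|p-p'|/L+J|u-u'|)^2 .
$$

Dudley's entropy bound gives $E\sup_{\rm cell}|Y|\le C\sigma$. By the Borell–TIS inequality, this supremum exceeds its mean by $\sigma v$ with probability at most $e^{-v^2/2}$ [Adler and Taylor (2007), Theorems 1.3.3 and 2.1.1]. Now sum over the cells.

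(b) Put $\Delta f(x)=f(x+1)-f(x)$. The elementary Sobolev inequality, applied in $u$ and in $p$, gives

$$
\sup_{\rm cell}|f|^2\le C\frac JL\int_{\rm cell}\big(|f|^2+J^{-2}|f'|^2+L^2|\Delta f|^2+L^2J^{-2}|\Delta f'|^2\big)\,dx .
$$

By Parseval's identity, the sum over cells is at most $C(J/L)\int|\psi|^2$. The support of $\psi$ has measure at most $CJ/L$. □

The next lemma divides the frequencies into a set $I$ to be inverted, a set $D$ to be discarded, and bands $\Theta_k$ which determine the risk.

**LEMMA 2.** *In cases* (i)–(iii) *there exist*

- *a partition of $(-\pi n,\pi n)$ into symmetric sets $I,D,\Theta_1,\dots,\Theta_K$, with $K\le C\ell$;*
- *powers of two $J_1\le\dots\le J_K\le n$ and $L_1\ge\dots\ge L_K\ge1$;*
- *positive numbers $\mu_1\le\dots\le\mu_K\le C\mu_1$ and $h_1,\dots,h_K$, with $\sum h_k\sim\Omega$,*

*having the properties below. Put*

$$
q_k\equiv r\mu_kh_k/\xi,\qquad Q_k\equiv q_1+\dots+q_k,\qquad S_k\equiv\log(J_k\lceil W/L_k\rceil),
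$$

*with $Q_0=S_0=0$. For $z>0$, let $\phi_z\equiv\min(g,z^{2-r}\mu_k/\chi^2)$ on $\Theta_k$, and $\phi_z\equiv0$ on $I\cup D$.*

(a) $\int_Dg+E\|Z_{1_I}\|=o(\Omega)$.

(b) *The set $\Theta_k$ has type $(J_k,L_k)$, and $g\le\ell^C\Omega L_k/J_k$ on it.*

(c) *For fixed $z$, uniformly in $k$,*

$$
\int_{\Theta_k}\phi_z\sim z^rh_k,\qquad \xi^{-1}\int_{\Theta_k}\chi^2\phi_z^2\sim z^2q_k .
$$

(d) *We have $S_1\ge\ell^{3/4}$, $S_K\asymp\ell$, and $Q_k\le\{2+o(1)\}S_k$ uniformly in $k$. Moreover $Q_k\ge2S_k-o(\ell)$, uniformly over those $k$ for which $k=K$ or $\mu_k<\mu_{k+1}$.*

PROOF. Let $O(J,L)$ be the set of frequencies with $(2J-1)\pi\le|\omega|<(4J-1)\pi$ and $d(\omega)\le\pi/L$. The octaves $O_J\equiv O(J,1)$, together with $(-\pi,\pi)$, partition the frequencies. On $O_J$ we have $|\chi|\asymp d/J$ and $g\asymp J^{-a}$.

Given $\mu>0$ and $0<\delta\le1$, let $L(J)$ be the largest power of two not exceeding $\max\{1,\delta\mu^{-1/2}J^{-(a+2)/2}\}$. Put $F_J\equiv O(J,L(J))$. Then

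$$
\int_{F_J}g\le C\min\{J^{1-a},\delta^{-1}\mu^{1/2}J^{(4-a)/2}\},\qquad
\int_{O_J\setminus F_J}\chi^{-2}\le C\delta\mu^{-1/2}J^{(4-a)/2}. \tag{2.1}
$$

Taking $\delta=1$, we also obtain

$$
\int_{O_J}\min(g,\mu/\chi^2)\le C\min\{J^{1-a},\mu^{1/2}J^{(4-a)/2}\}. \tag{2.2}
$$

*Case* (i). We first solve (1.3). Put $v(s)=\int_0^se^{-\beta u}du$. Regard $\Sigma$ as a function of $v$, redefined to be 0 at $v=0$. Let $\Psi$ be its greatest convex minorant, and let $m=d\Psi/dv$ be the right derivative.

The function $m$ is nondecreasing. It is bounded away from zero and infinity, because $\Sigma(s)\ge s$ and $\Sigma$ is Lipschitz on $(0,1]$. Also $\Psi=\Sigma$ at $s=1$ and at every point of increase of $m$. Hence $m^{-2/3}$ is a positive mixture of indicators of intervals $[0,s]$ for which the constraint in (1.3) is an equality. For any feasible $\tilde m$, concavity now gives

$$
\int\tilde m^{1/3}dv-\int m^{1/3}dv\le\tfrac13\int m^{-2/3}(\tilde m-m)\,dv\le0 .
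$$

Thus $m$ attains the maximum.

For $\beta=0$ and $w\le1/3$, we have $m=1$ on $(0,1-3w)$ and $m=4$ thereafter. For $\beta=0$ and $w\ge1/3$, we have $m=1+9w$. For $w=0$, we have $m=e^{\beta s}$ if $\beta\ge0$, and $m=1/v(1)$ if $\beta\le0$. This proves (1.4) and (1.5).

Now take $\mu=\xi^{2/3}$, and let $\delta\to0$ so slowly that $\delta\ge\ell^{-1/8}$ and $|\ell^{-1}\log W-9w|\le\delta^3$. Let $J_1<\dots<J_K$ be the powers of two with $\log J\ge\delta^2\ell$ and $L(J)>1$. Put

$$
\Theta_k=F_{J_k},\qquad L_k=L(J_k),\qquad s_k=\ell^{-1}\log J_k .
$$

Let $D$ be the union of the remaining $F_J$, and let $I$ be what is left. Note that $J_K\asymp\delta^{1/3}\xi^{-1/9}=o(n)$, and that $J^{4-a}\asymp1$ for $J\le2J_K$. Property (b) follows from the definitions.

By (2.1), $\int_Dg\le C(\delta\ell+\delta^{-1})\xi^{1/3}$. The process $Z_{1_I}$ has variance at most $C\delta\ell\xi^{2/3}$ and spectrum of type $(J_K,1)$. Lemma 1(a) therefore gives $E\|Z_{1_I}\|\le C\delta^{1/2}\ell\xi^{1/3}$. This proves (a).

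Define

$$
\mu_k^{3/2}=\tfrac32\pi^2A^{-1/2}\xi\,m(s_k),\qquad h_k=2\pi^{-2}(A\mu_k)^{1/2}e^{-\beta s_k}\log2 .
$$

The $s_k$ have spacing $\ell^{-1}\log2$, with $s_1\to0$ and $s_K\to1$. Hence $\sum h_k\sim\Omega$.

Let $\omega_j=2\pi j$, where $J_k\le j<2J_k$. Uniformly in $k$, $j$ and $|u|\le\pi$,

$$
\chi(\omega_j+u)^2\sim4\omega_j^{-2}\sin^2(u/2),\qquad g(\omega_j+u)\sim g_j\equiv A\omega_j^{-4}e^{-2\beta s_k}.
$$

Put $\mu'=z^{4/3}\mu_k$ and $u_j=\omega_j(\mu'/g_j)^{1/2}\asymp\delta/L_k$. Substitute $u=u_jy$ and use dominated convergence. The Lebesgue integrals of $\phi_z$ and $\chi^2\phi_z^2$ over $|u|\le\pi/L_k$ are then asymptotic, respectively, to

$$
g_ju_j\int_{\mathbf R}\min(1,y^{-2})\,dy=4g_ju_j,\qquad \mu'g_ju_j\int_{\mathbf R}\min(y^2,y^{-2})\,dy=\tfrac83\mu'g_ju_j . \tag{2.3}
$$

Summing over $\pm j$ and dividing by $2\pi$ proves (c).

Finally, $q_k=2m(s_k)e^{-\beta s_k}\log2$, so that

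$$
Q_k=2\ell\int_{s_1}^{s_k}m(s)e^{-\beta s}ds+O(1),\qquad S_k=\ell\,\Sigma(s_k)+O(\delta^3\ell+\log\ell).
$$

Since $\ell\Sigma(s_k)\ge\delta^2\ell$, feasibility of $m$ gives the upper bound for $Q_k$ in (d). If $\mu_k<\mu_{k+1}$, the constraint is an equality somewhere in $[s_k,s_{k+1}]$. It is also an equality at $s=1$. These facts give the lower bound. The assertions about $S_1$ and $S_K$ are immediate.

In the other two cases take $K=1$, and define $\mu=\mu_1$ and $h_1$ by

$$
h_1=\Omega=BA^{1-\alpha}\mu^\alpha .
$$

Then $q_1=2\ell$. Property (d) will follow from $S_1=\ell+O(\log\ell)$.

*Case* (ii). Take $\delta=1$ and $\lambda=\mu^{-1/(a+2)}$, so that $\Omega\asymp\lambda^{1-a}$ and $\xi\ell\asymp\lambda^{-2a-1}$. Let $\Theta_1$ be the union of the octaves with $\lambda/\ell\le J\le\lambda\ell$. Let $J_1$ be the largest such $J$, and $L_1=1$. Put into $D$ all higher octaves, and the sets $F_J$ of the lower ones. Let $I$ be the remainder.

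By (1.2), $J_1=o(n)$. Properties (b) and (d) are immediate, and (a) follows from (2.1) and Lemma 1(a) as before.

For $\psi(\omega)=\min(A\omega^{-a},b\omega^2)$, direct integration gives

$$
\int_0^\infty\psi\,d\omega=\frac{A^{1-\alpha}b^\alpha}{3\alpha},\qquad \int_0^\infty\frac{\psi^2}{b\omega^2}\,d\omega=r\int_0^\infty\psi\,d\omega .
$$

In (c), rescale frequency by $\lambda$. The rapidly oscillating factor $\sin^2(\omega/2)$ is averaged out on compact subsets of $(0,\infty)$. The two tails are controlled by (2.2), together with $\chi^2\phi_z^2\le C\mu\phi_z$. We may therefore use the last display with $b=z^{2-r}\mu/(4\sin^2\vartheta)$ and average over $\vartheta$. The average of $|2\sin\vartheta|^{-2\alpha}$ is $\Gamma(1-2\alpha)/\Gamma(1-\alpha)^2$, and (c) follows.

*Case* (iii). Here $\Omega\asymp\mu^{1/2}\asymp(\xi\ell)^{1/3}$. Take $\delta=1/\log\ell$. Let $J_1$ be the largest power of two not exceeding $\ell$, and $L_1=L(J_1)$. Put $F_J$ into $\Theta_1$ for $J\le J_1$, and into $D$ otherwise. Let $I$ be the remainder.

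Properties (b) and (d) are immediate, and (2.1) gives $\int_Dg=o(\Omega)$. Property (c) follows from (2.3) for each fixed $j$, now with $g_j=g(\omega_j)$, and from the summable bound (2.2).

To bound $Z_{1_I}$, split $O_J\setminus F_J$ into the shells $O(J,L)\setminus O(J,2L)$, for $L<L(J)$. Each has type $(J,L)$ and contributes variance at most $C\xi J^3L$. Also

$$
\log(2J\lceil W/L\rceil)\le C[\ell+\log J+\log\{L(J)/L\}] .
$$

Apply Lemma 1(a) to each shell and to $(-\pi,\pi)$, and sum. Since $a>4$,

$$
E\|Z_{1_I}\|\le C(\delta\xi\ell\mu^{-1/2})^{1/2}+C(\xi\log2W)^{1/2}. \tag{2.4}
$$

This is $o(\Omega)$. □

**PROOF OF THEOREM 1.** In case (iv), repeat the argument for (2.4) with $\ell=\delta=1$ and $\mu=\xi^{2/3}$, discarding every $F_J$. By (2.1) and (2.4), the taper $1_I$ has risk $O(\xi^{1/3})$.

In cases (i)–(iii), we invert on $I$ and discard $D$. By Lemma 2(a), it remains to estimate $\sum_kt_k$, where $t_k$ is the component of $t$ in $\Theta_k$. Lemma 2(d) gives $Q_K\asymp\ell$, and so

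$$
\xi\ell/\mu_1\asymp\Omega . \tag{2.5}
$$

Let $\hat t_k^z$ be the estimate whose taper vanishes off $\Theta_k$ and equals

$$
c=\chi^2\phi_z/(z^{2-r}\mu_k)=\min\{1,g\chi^2/(z^{2-r}\mu_k)\}
$$

on $\Theta_k$. Write $\hat t_k^z=\bar t_k^z+Z_k^z$ for its mean and noise. Since $\phi_z=g$ wherever $c<1$, Lemma 2(c) gives

$$
|\bar t_k^z-t_k|\le\int_{\Theta_k}(1-c)\phi_z\sim(1-r)z^rh_k . \tag{2.6}
$$

Furthermore, $Z_k^z=\xi z^{r-2}\mu_k^{-1}Y_k^z$. Here $Y_k^z$ has spectral density $\xi^{-1}\chi^2\phi_z^2$ on $\Theta_k$, and variance asymptotic to $z^2q_k$.

*Location of the signal.* Fix $z>0$, and call a $(J_k,L_k)$-cell a cell of level $k$. Mark such a cell if $|t_k|$ or $|\bar t_k^z|$ exceeds $\Omega/\ell^2$ somewhere in it. Regard $[0,W)$ as a marked cell of level 0. The marks are not random. By Lemmas 1(b) and 2(b), there are at most $\ell^C$ of them.

For $x\in\mathscr W$, let $\kappa=\kappa(x)$ be the highest level of a marked cell containing $x$. Then

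$$
\sum_{k>\kappa}\{|t_k(x)|+|\bar t_k^z(x)|\}\le C\Omega/\ell . \tag{2.7}
$$

*Size of the noise.* Fix also $z'>0$. We claim that, outside an event of probability at most $\ell^Ce^{-\ell^{1/2}/2}$, the following hold for all $x\in\mathscr W$ and $0\le j\le\kappa(x)\le l\le K$:

$$
\Big|\sum_{j<k\le\kappa}Z_k^z(x)\Big|+\Big|\sum_{j<k\le\kappa}Z_k^{z'}(x)\Big|=o(\Omega), \tag{2.8}
$$

$$
\Big|\sum_{\kappa<k\le l}Z_k^z(x)\Big|\le rz^{r-1}\sum_{k>\kappa}h_k+o(\Omega). \tag{2.9}
$$

The sums in (2.8) have spectra of type $(J_\kappa,L_\kappa)$. By (2.5), their variances are at most $C\Omega^2/\ell$. So (2.8) follows from Lemma 1(a), applied to the marked cells with $v=\ell^{1/4}$, and a union bound over the indices.

For (2.9), put $d_p=\mu_p^{-1}-\mu_{p+1}^{-1}\ge0$, with $\mu_{K+1}^{-1}=0$. Then

$$
\sum_{\kappa<k\le l}\mu_k^{-1}Y_k^z=\sum_{p>\kappa}d_p\sum_{\kappa<k\le\min(p,l)}Y_k^z . \tag{2.10}
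$$

The inner sum has spectrum of type $(J_p,L_p)$ and variance at most $\{1+o(1)\}z^2(Q_p-Q_\kappa)$. The part of $[0,W)$ lying in marked cells of level $\kappa$ is covered by at most $\ell^Ce^{S_p-S_\kappa}$ cells of level $p$. Whenever $d_p>0$, Lemma 2(d) gives

$$
2(S_p-S_\kappa)\le Q_p-Q_\kappa+o(\ell).
$$

Lemma 1(a), with $v=\ell^{1/4}$, now bounds the absolute value of the inner sum by $z(Q_p-Q_\kappa)+o(\ell)$. This holds simultaneously for all triples $(\kappa,p,l)$ with $d_p>0$, outside an event of the stated probability. Hence (2.10) is at most

$$
z\sum_{k>\kappa}q_k/\mu_k+o(\ell/\mu_1)
$$

in absolute value. Multiplying by $\xi z^{r-2}$ and using (2.5) proves (2.9).

The exceptional event contributes $o(\Omega)$ to the risks below. This follows from the Cauchy–Schwarz inequality, since Lemma 1 bounds $\|t_k\|$ and the root mean squares of $\|\hat t_k^z\|$ and $\|\hat t_k^{z'}\|$ by $\ell^C\Omega$.

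*The Fourier-domain estimator.* Take $z=r/(1-r)$, so that

$$
(1-r)z^r=rz^{r-1}=r^r(1-r)^{1-r}\equiv\gamma .
$$

Consider the error of $\sum_k\hat t_k^z$ at $x$. By (2.6) and (2.8), the bands $k\le\kappa$ contribute at most $\gamma\sum_{k\le\kappa}h_k+o(\Omega)$. By (2.7) and (2.9), the others contribute at most $\gamma\sum_{k>\kappa}h_k+o(\Omega)$. The total is $\{\gamma+o(1)\}\Omega$, as required.

*The nonlinear estimator.* Take $z=1$ and $z'=\varepsilon$, where $\varepsilon>0$ is fixed. For $0\le k\le K$, put

$$
U_k=\sum_{j\le k}\hat t_j^\varepsilon(x),\qquad V_k=\sum_{j\le k}\hat t_j^1(x),\qquad \tau=\varepsilon^r\Omega .
$$

Call $k$ *plausible at $x$* if

$$
\begin{aligned}
|(U_k-U_j)-(V_k-V_j)|&\le(1-r)\Omega+\tau&&\text{for all }j<k,\\
|V_l-V_k|&\le r\Omega+\tau&&\text{for all }l>k .
\end{aligned}
$$

Our estimate at $x$ is the midpoint of the range of the $U_k$ with $k$ plausible. It is zero if no index is plausible.

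If $k<l$ are both plausible, the first condition for $l$ and the second for $k$ give $|U_l-U_k|\le\Omega+2\tau$. Outside the exceptional event, and for small $\xi$, (2.6)–(2.9) show that $\kappa(x)$ is plausible and that $|U_\kappa-\sum_kt_k(x)|\le\tau$. The error is therefore at most $\frac12\Omega+2\tau$ at every $x\in\mathscr W$. Since $\varepsilon$ is arbitrary, the proof is complete. □

**PROOF OF THEOREM 2.** Consider cases (i)–(iii). Fix $z,\theta>0$ with $\theta z<1$. Let $f$ be the image with transform $\phi_z$, and put $f_y=f(\cdot-y)$. Then $f_y\in\mathscr C(a,A)$ and $f(0)\sim z^r\Omega$.

Let $P_*$ be the law of pure noise, $P_y$ the law of $\theta Hf_y+N$, and $\bar P$ the average of $P_y$ over $y\in\mathscr W$. We first prove that

$$
\Delta\equiv\sup_{\mathscr A}|\bar P(\mathscr A)-P_*(\mathscr A)|\to0 . \tag{2.11}
$$

Under $P_*$, the processes $T_k\equiv\theta Y_k^z$ are independent. Write $\rho_k$ for their covariance functions, and put $v_k=\sum_{j\le k}\rho_j(0)$. Since $\sum_kT_k(y)=\theta\eta^{-2}\sum_xX(x)Hf_y(x)$, the likelihood ratio is

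$$
\Lambda_y\equiv dP_y/dP_*=\prod_k\exp\{T_k(y)-\tfrac12\rho_k(0)\}.
$$

By Lemma 2(c) and (d), there is a fixed $b<1$ such that $v_k\le2bS_k$ for all $k$, once $\xi$ is small.

Let $\mathscr A_y$ be the event that $\sum_{j\le k}T_j(y)\le v_k+\ell^{2/3}$ for every $k$. Under $P_y$, the variable $T_j(y)$ has mean and variance $\rho_j(0)$. Kolmogorov's inequality gives $P_y(\mathscr A_y^c)\le C\ell^{-1/3}$. Thus the average $\Lambda'$ of $\Lambda_y1_{\mathscr A_y}$ over $\mathscr W$ satisfies $\Lambda'\le d\bar P/dP_*$ and $E_*\Lambda'\to1$. To obtain (2.11), it suffices to show that $E_*\Lambda'^2\le1+o(1)$.

For $y,y'\in\mathscr W$, let $k$ be the largest index with $|\rho_k(y-y')|>\ell^{-2}$, taking $k=0$ if there is none. The factors of $\Lambda_y\Lambda_{y'}$ with index above $k$ have joint expectation

$$
\exp\sum_{j>k}\rho_j(y-y')\le e^{C/\ell}.
$$

If $k\ge1$, then on $\mathscr A_y$ the first $k$ factors of $\Lambda_y$ have product at most $\exp(\frac12v_k+\ell^{2/3})$. The first $k$ factors of $\Lambda_{y'}$ have expectation one. By independence,

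$$
E_*(\Lambda_y1_{\mathscr A_y}\Lambda_{y'})\le\begin{cases}e^{C/\ell}&\text{if }k=0,\\ \exp(bS_k+\ell^{2/3}+C/\ell)&\text{if }k\ge1.\end{cases}
$$

We now count pairs. By (2.5) and Lemma 2(b), the spectral density of $T_k$ is at most $C\mu_kg/\xi\le\ell^CL_k/J_k$. Lemma 1(b) therefore places the set $\{|\rho_k|>\ell^{-2}\}$ inside $\ell^C$ cells of level $k$.

A translate of such a cell contains at most $(2n/J_k)\min(L_k,W+1)$ of the $nW$ pixels of $\mathscr W$. This is a fraction at most $Ce^{-S_k}$. Consequently,

$$
E_*\Lambda'^2\le e^{C/\ell}\Big[1+\ell^C\sum_{k=1}^K\exp\{\ell^{2/3}-(1-b)S_k\}\Big].
$$

The right-hand side tends to 1 because $S_k\ge\ell^{3/4}$. This proves (2.11).

*Arbitrary estimators.* Take $\theta=1$ and $z<1$. For any $\tilde t$, put $M=\min\{\|\tilde t\|,f(0)\}$. The loss is at least $M$ when $t=0$, and at least $f(0)-M$ when $t=f_y$. Hence

$$
2\sup_tE\|\tilde t-t\|\ge E_*M+f(0)-\bar EM\ge(1-\Delta)f(0). \tag{2.12}
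$$

Letting $\xi\to0$ and then $z\uparrow1$ gives the bound for $R$.

*Linear estimators.* Take $z=r/(1-r)$ and $\theta<1/z$. Let $\mathscr L$ be a linear estimator with maximum risk $\varrho$; we may suppose that $\varrho\le\Omega$. The image $t=0$ shows that $E\|\mathscr LN\|\le\varrho$. The image $f_y$ and Jensen's inequality show that $\mathscr LHf_y(y)\ge f(0)-\varrho$.

Under $P_y$, therefore,

$$
\|\mathscr LX\|\ge\theta\{f(0)-\varrho\}+\mathscr LN(y).
$$

The last term is centred Normal with variance at most $\pi\Omega^2/2$. Given $\varepsilon>0$, we can thus choose a constant $C_1$, independent of $\xi$ and $\mathscr L$, such that

$$
\theta\{f(0)-\varrho\}-\varepsilon\Omega\le\bar E\min(\|\mathscr LX\|,C_1\Omega)\le\varrho+C_1\Omega\Delta .
$$

By (2.11), $\liminf R_L/\Omega\ge\theta z^r/(1+\theta)$. As $\theta\uparrow1/z$, this tends to $z^r/(1+z)=r^r(1-r)^{1-r}$.

*Case* (iv). Let $f$ have transform $g$ on $\{\omega:||\omega|-2\pi|\le\xi^{1/3}\}$, and zero elsewhere. Then $f(0)\asymp\xi^{1/3}$ and $\eta^{-2}\sum_xHf(x)^2\le C$. The laws of $N$ and $Hf+N$ therefore have total variation distance bounded away from one. Inequality (2.12), applied to these two laws, completes the proof. □
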